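\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\cX{{\cal X}}
\def\cN{{\cal N}}
\def\cP{{\cal P}}
\def\cU{{\cal U}}
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\e{{\rm e}}
\def\Proj{{\mathrm{Proj}}}
\def\Prob{{\mathrm{Prob}}}
\def\diam{\mathop{\mathrm{diam}}}
\def\argmin{\mathop{\mathrm{argmin}}}
\def\qed{\ \hfill$\square$\par\smallskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\title{Minimax signal recovery on convex sets by Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider recovery of a signal from a convex compact set $\cX\subset\bR^n$, given $K$ observations in a Generalized Linear Model (GLM) with monotone link. The error bound of Juditsky and Nemirovski for this problem ignores the shape of $\cX$ and is typically of order $n/K$. Under the same assumptions, which involve no smoothness and only second moments, we obtain a bound governed by the local Gaussian width of $\cX$ at the signal. Up to an absolute constant it is never worse, and it can be better by a factor of order $n/\ln n$. For $K\geq n$ we prove that the new bound is minimax optimal over monotone models, within an absolute constant, for every $\cX$ and near every point of $\cX$. For $K<n$ it is optimal within a factor $O(\ln^2K)$. Under an additional tail condition, a bound of the same kind is achieved using at most $K^2$ Euclidean projections onto $\cX$.
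\end{abstract}

\section{Introduction}
Prior information on a signal often comes as a convex constraint, and one would like to know how much accuracy the constraint buys. We address this question in the following setting. One observes i.i.d.\ pairs $\omega_k=(\eta_k,y_k)\in\bR^{n\times m}\times\bR^m$, $k\leq K$, with $\bE\{y_k|\eta_k\}=f(\eta_k^Tx)$. The link $f$ is a known monotone mapping, and the signal $x$ lies in a known convex compact set $\cX$. Juditsky and Nemirovski \cite{JN} treat $x$ as the solution of a stochastic variational inequality (VI). Their main result \cite[Proposition 3.2]{JN} says that if the field $z\mapsto\bE\{\eta f(\eta^Tz)\}$ is strongly monotone on $\cX$ with modulus $\varkappa$, and $\bE\|\eta y\|_2^2\leq M^2$ for all signals, then the {\em Stochastic Approximation} (SA) estimate satisfies
\begin{equation}\label{old}
\bE\|\widehat x_{\rm SA}-x\|_2^2\leq\frac{4M^2}{\varkappa^2(K+1)}.
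\end{equation}
The quantity $M^2$ adds up the second moments of $\eta y$ along all $n$ axes, however thin $\cX$ may be. For instance, in logistic regression with standard Gaussian regressors on the unit $\ell_1$ ball, the right hand side of (\ref{old}) is of order $n/K$.

Subsequent refinements rely on more structure. For Lipschitz links and bounded data, \cite{ZLX} gives finite-sample bounds, still proportional to $n$, and asymptotic normality. Instance-dependent bounds for smooth strongly convex problems are obtained in \cite{JP}, and a constrained VI estimate for tomography is studied in \cite{LVFP}. Multistage SA can exploit sparsity or low rank \cite{ANW,JKT}. For general convex sets, bounds in terms of Gaussian widths are known for direct observations in Gaussian noise \cite{Ch,Be}, and for scalar nonlinear observations with Gaussian or elliptical regressors \cite{PV,GMW}. Gaussian width also governs uniform mean estimation under an $L_4$--$L_2$ condition \cite{BM} and the minimax regret of linear stochastic optimization \cite{YY}. In signal recovery, however, width bounds can be far from optimal: for direct observations the minimax risk is determined by local entropy \cite{Ch,Ne}.

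Our aim is to find the counterpart of this last characterization for the full class of models of \cite{JN}. Let $v^2\leq M^2$ bound the second moment of $\eta y$ along any {\sl single} direction, and let $\rho(x)$ be the positive root $r$ of
$$
r^2=\frac{v}{\varkappa\sqrt K}\;\bE_{\zeta\sim\cN(0,I_n)}\max\{\zeta^T(z-x):\ z\in\cX,\ \|z-x\|_2\leq r\}.
$$
We construct an estimate with
\begin{equation}\label{new}
\bE\|\widehat x-x\|_2^2\leq O(1)\min\left\{\rho^2(x),\ \frac{M^2}{\varkappa^2K}\right\}\quad\forall x\in\cX;
\end{equation}
Proposition \ref{main} is in fact stronger when $K<n$. Conversely, for $K\geq n$, every $\cX$ and every $x\in\cX$, there is a monotone model in which no estimate improves on $\rho^2(x)$, capped at the squared diameter of $\cX$, by more than an absolute factor near $x$ (Proposition \ref{lower}). Thus for monotone links the risk is determined by local width, and the local entropy rate is in general unattainable. The estimate behind (\ref{new}) may be expensive to compute. Proposition \ref{fast} gives an efficient alternative, which applies, e.g., to sub-Gaussian regressors and labels with three moments.

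The tools have the following origins. Our dictionary is a truncated form of Talagrand's convex hull representation \cite{Ta}. Chaining was combined with robust scalar estimates in \cite{BM}. We use composite Mirror Descent \cite{DSST} with a weighted entropy as in multi-scale online learning \cite{BDHN}, Catoni's quadratic substitute for the exponential \cite{Ca}, and restarts \cite{JNe}. The efficient estimate is a perturbed-leader method, analyzed through Gaussian smoothing \cite{ALST} and van Handel's comparison theorem \cite{vH}. The lower bound uses two priors \cite{Ts} and Wyner's random covering idea \cite{Wy}. Its main new step, which removes logarithmic losses, is a random thinning of Talagrand's partitions controlled by hypercontractivity.

\section{Problem statement}
We work with the observation scheme of \cite{JN}:
\begin{quote}
A convex compact set $\cX\subset\bR^n$ of diameter $D>0$ and a link $f:\bR^m\to\bR^m$ are given. For an unknown $x\in\cX$, we see independent pairs $\omega_k=(\eta_k,y_k)\sim P_x$, $1\leq k\leq K$. Under $P_x$,
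\begin{itemize}
\item the $n\times m$ {\sl regressor} $\eta$ has a distribution $Q$, the same for all $x$;
\item the {\sl label} $y\in\bR^m$ has conditional mean $f(\eta^Tx)$ given $\eta$.
\end{itemize}
\end{quote}
Our estimates use neither $Q$ nor the conditional distribution of the labels. Below $\|\cdot\|=\|\cdot\|_2$, $\Proj$ is the Euclidean projection onto $\cX$, and $\zeta$ is a standard Gaussian vector. The letter $C$ denotes positive absolute constants which may change from place to place.

\subsection{Preliminaries: Gaussian widths}
For a nonempty compact set $T$ put
$$
h_T(\theta)=\max_{u\in T}\theta^Tu,\qquad w(T)=\bE h_T(\zeta),\qquad w_K(T)=\max\{w(S):S\subset T,\ 1\leq|S|\leq2^K\},
$$
and $w_\infty=w$. We use the following known facts, in which $L\geq1$ is an absolute constant. For \textbf{I}--\textbf{III} see, e.g., \cite{BLM}.
\begin{itemize}
\item[\textbf{I}.] [Poincar\'e] The variance of $h_T(\zeta)$ is at most $\max_{u\in T}\|u\|^2$.
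\item[\textbf{II}.] [Sudakov] If distinct points of $S$ are at least $\delta$ apart, then $\delta\sqrt{\ln|S|}\leq Lw(S)$.
\item[\textbf{III}.] [Dudley] Let a finite set $S\ni0$ lie in the centered ball of radius $r$ and have $2^{-j}r$-nets of cardinalities $\cN_j$. Then $w(S)\leq L\sum_{j\geq1}2^{-j}r\sqrt{\ln\cN_j}$.
\item[\textbf{IV}.] [majorizing measures, \cite[Chapter 2]{Ta}] Call successively finer partitions $\cU_0,\cU_1,\dots$ of a finite set $S$ {\sl admissible} if $|\cU_0|=1$ and $|\cU_l|\leq2^{2^l}$. Their {\sl cost} is $\max_{u\in S}\sum_{l\geq0}2^{l/2}\diam U_l(u)$, where $U_l(u)$ is the cell of $\cU_l$ containing $u$. Every admissible sequence has cost at least $w(S)/L$, and some admissible sequence has cost at most $Lw(S)$. A sequence of finite cost eventually consists of singletons.
\item[\textbf{V}.] [hypercontractivity, \cite{Nel}] Let $0<\varrho<1$, and let $\theta$, independent of $\zeta$, have density $q$ w.r.t.\ $\cN(0,I)$. Then the density $q'$ of $\varrho\theta+\sqrt{1-\varrho^2}\zeta$ satisfies $\|q'\|_{L_2}\leq\|q\|_{L_{1+\varrho^2}}$, densities and norms being taken w.r.t.\ $\cN(0,I)$.
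\item[\textbf{VI}.] [comparison, \cite[Theorem 1.1]{vH}] If $\bE\xi=0$ and $\Prob\{|h^T\xi|>t\}\leq2\e^{-t^2/2}$ for all unit $h$ and $t\geq0$, then $\bE H(\xi)\leq\bE H(L\zeta)$ for every convex $H:\bR^n\to\bR$.
\end{itemize}
Let $w_K(T)>0$ and $\delta=2Lw_K(T)/\sqrt K$. By \textbf{II}, a $\delta$-separated subset of $T$ has fewer than $2^K$ points. Taking a maximal one, we see that
\begin{equation}\label{net}
\hbox{every point of $T$ belongs to a finite $\delta$-net $S\subset T$ with $w(S)\leq w_K(T)$.}
\end{equation}

For $z\in\cX$ and $1\leq K\leq\infty$, let $\cX_z(r)=\{u\in\cX:\|u-z\|\leq r\}$ and $W_z(r)=w_K(\cX_z(r))$. The function $W_z$ is nondecreasing, and $W_z(r)/r$ is nonincreasing because $\cX$ is convex. Hence $W_z$ is continuous for $r>0$. The set $\cX_z(r)$ contains a point at distance $\min\{r,D/2\}$ from $z$, so that
\begin{equation}\label{W}
\min\{r,D/2\}/\sqrt{2\pi}\leq W_z(r)\leq r\sqrt n.
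\end{equation}
Therefore for every $\epsilon>0$ the equation
$$
r^2=\epsilon\,w_K(\cX_z(r))
$$
has exactly one positive root. We call it the {\sl critical radius} and denote it $\rho_K(z,\epsilon)$.

\begin{lemma}\label{rad}
For $z,z'\in\cX$, $\epsilon>0$ and $\lambda\geq1$ one has
$$
\begin{array}{ll}
(a)&\rho_K(z,\epsilon)\leq\rho_K(z,\lambda\epsilon)\leq\lambda\rho_K(z,\epsilon),\\
(b)&\min\{\epsilon,D\}\leq3\rho_K(z,\epsilon),\\
(c)&\rho_K^2(z',\epsilon)\leq\rho_K^2(z,\epsilon)+2\rho_K(z,\epsilon)\|z-z'\|,\\
(d)&\rho_K(z,\epsilon)\leq\rho_\infty(z,\epsilon)\leq(1+2L\sqrt{n/K})\rho_K(z,\epsilon).
\end{array}
$$
In particular, $\rho_K(\cdot,\epsilon)$ is 1-Lipschitz.
\end{lemma}
\textbf{Proof.} The monotonicity properties of $W_z$ give $(a)$, and (\ref{W}) gives $(b)$. In $(c)$, denote the radii at $z,z'$ by $\rho,\rho'$ and put $d=\|z-z'\|$. We may assume $\rho'>\rho$. Since $\cX_{z'}(\rho')\subset\cX_z(\rho'+d)$,
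$$
\rho'^2\leq\epsilon W_z(\rho'+d)\leq\rho(\rho'+d)\leq\tfrac12\rho^2+\tfrac12\rho'^2+\rho d.
$$
Finally, (\ref{net}) implies $w_K\leq w\leq(1+2L\sqrt{n/K})w_K$, and $(d)$ follows from $(a)$.\qed

\subsection{Assumptions}
The first three assumptions are those of \cite{JN}.
\begin{itemize}
\item \textbf{A.1}. The link $f$ is continuous and monotone, and $F(z)=\bE_{\eta\sim Q}\{\eta f(\eta^Tz)\}$ exists for all $z$.
\item \textbf{A.2}. $[F(z)-F(z')]^T[z-z']\geq\varkappa\|z-z'\|^2$ for all $z,z'\in\cX$, with $\varkappa>0$.
\item \textbf{A.3}. $\bE_{P_x}\|\eta y\|^2\leq M^2$ for all $x\in\cX$.
\item \textbf{A.4}. $\bE_{P_x}(h^T\eta y)^2\leq v^2$ for all $x\in\cX$ and all unit $h$.
\end{itemize}
Assumption \textbf{A.4} excludes no model, since \textbf{A.3} implies it with $v=M$. When $\eta y$ is roughly isotropic, $v$ is of order $M/\sqrt n$. The bounds $\varkappa,M,v$ are assumed known. Only Section \ref{secfast} needs the next assumption.
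\begin{itemize}
\item \textbf{A.5}. For a known $\bar v$ and every $x\in\cX$ there is a Borel function $\alpha_x(\eta,y)>0$ such that $\bE_{P_x}\alpha_x^3\leq\bar v^3$ and $\bE_{P_x}\exp\{(h^T\eta y)^2/\alpha_x^2\}\leq2$ for all unit $h$.
\end{itemize}
This holds with constant $\alpha_x$ when $\eta y$ is sub-Gaussian uniformly in $x$. It also holds when $\bE\exp\{\|\eta^Th\|^2/\nu^2\}\leq2$ for all unit $h$ and $\bE_{P_x}\|y\|^3\leq Y^3$: take $\alpha_x=\nu(\|y\|+Y)$ and $\bar v=2\nu Y$.

\section{Construction and Main result}
Following \cite{JN}, put $G_{(\eta,y)}(z)=\eta f(\eta^Tz)-\eta y$ and $G(z)=F(z)-F(x)$. For $x,z\in\cX$ and $h\in\bR^n$,
\begin{equation}\label{basic}
\bE_{\omega\sim P_x}G_\omega(z)=G(z),\quad G(z)^T(z-x)\geq\varkappa\|z-x\|^2,\quad\bE_{\omega\sim P_x}(h^TG_\omega(z))^2\leq4v^2\|h\|^2.
\end{equation}
For the last relation, note that $\eta f(\eta^Tz)=\bE_{P_z}\{\eta y|\eta\}$, so Jensen's inequality transfers \textbf{A.4} to this vector. It follows that $\|G(z)\|\leq2v$ and $\varkappa D\leq2v$.

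The construction rests on representing a set by a dictionary with few long vectors, so that each vector can be given its own stepsize.
\begin{proposition}\label{dict}
Let $T\ni0$ be compact, $K<\infty$ and $w=w_K(T)>0$. There exist a matrix $A=[a_0,\dots,a_J]$ with $a_0=0$ and weights $b_j\geq2$ such that
\begin{equation}\label{weights}
b_j\|a_j\|^2\leq2\ \ \forall j,\qquad\sum\nolimits_j\e^{-b_j}\leq1,
\end{equation}
and for every $u\in T$ there is $q\geq0$ with $\|q\|_1\leq4Lw$ and $\|u-Aq\|\leq\|q\|_1/\sqrt K$.
\end{proposition}
\textbf{Proof.} Take a net $S\ni0$ as in (\ref{net}) and admissible partitions of $S$ of cost at most $Lw$. Choose a point $t_U$ in each cell $U$, with $t_S=0$. For each $l\geq1$ and each $U\in\cU_l$ whose parent $U'\in\cU_{l-1}$ has $t_{U'}\neq t_U$, include the column
$$
a=2^{-l/2}(t_U-t_{U'})/\|t_U-t_{U'}\|\quad\hbox{with weight }b=2^{l+1}.
$$
There are finitely many such columns. Add $a_0=0$ with $b_0=2$. Then (\ref{weights}) holds, because $\e^{-2}+\sum_{l\geq1}(2/\e^2)^{2^l}<1$.

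Given $u\in T$, pick $u'\in S$ with $\|u-u'\|\leq2Lw/\sqrt K$. The identity $u'=\sum_{l\geq1}(t_{U_l(u')}-t_{U_{l-1}(u')})$ represents $u'$ as a nonnegative combination of the columns, with sum of coefficients at most $\sum_{l\geq1}2^{l/2}\diam U_{l-1}(u')\leq\sqrt2Lw$. It remains to set $q_0=2Lw$.\qed

\subsection{Main result}
Both our estimates consist of {\sl stages}. A stage of length $N$ receives a center $z_0\in\cX$ and $N$ fresh observations, renumbered $\omega_1,\dots,\omega_N$. It generates points $z_1,\dots,z_N\in\cX$ and returns their average $\bar z$. A {\sl multistage run} on $K'$ observations executes stages of lengths $1,2,\dots,2^{I-1}$, where $I$ is the largest integer with $2^I-1\leq K'$. The first center is a fixed point of $\cX$, each output serves as the next center, and the last output is the result.

\subsubsection{Estimation by Stochastic Approximation over a dictionary}
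Put $\epsilon_N=v/(\varkappa\sqrt N)$. Given $z_0$ and $N\leq K$, let
$$
r=\rho_K(z_0,\epsilon_N),\qquad T=\cX_{z_0}(r)-z_0,\qquad w=w_K(T)=r^2/\epsilon_N,
$$
and let $A$, $b_j$ be given by Proposition \ref{dict}. Define
$$
\cP=\Big\{p\geq0:\ \mathrm{dist}(z_0+Ap,\cX)\leq\frac{\|p\|_1}{\sqrt K}\Big\},\qquad
V(q,p)=\sum_j\frac1{b_j}\Big[q_j\ln\frac{q_j}{p_j}-q_j+p_j\Big]\geq0.
$$
The set $\cP$ is closed and convex, since $\|p\|_1$ is linear on the nonnegative orthant. With $\tau=1/(2v\sqrt N)$ and $\widetilde p^{\,0}_j=w\e^{-b_j}$, the stage is the recurrence
\begin{equation}\label{rec}
\begin{array}{rcl}
p^t&=&\argmin_{p\in\cP}\left\{V(p,\widetilde p^{\,t-1})+\frac2N\|p\|_1\right\},\qquad z_t=\Proj[z_0+Ap^t],\\[4pt]
\widetilde p^{\,t}_j&=&p^t_j\,(1-s_{tj}+\frac12s_{tj}^2),\qquad s_{tj}=\tau b_ja_j^TG_{\omega_t}(z_t).
\end{array}
\end{equation}
Before each stage we round the center to a nearest point of a fixed finite $\min\{\epsilon_K,D\}$-net of $\cX$. Only finitely many dictionaries are then involved, and no measurability issue arises.

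The estimate $\widehat x$ is built as follows. The first $\lfloor K/2\rfloor$ observations are used to compute the SA estimate $\widetilde x$ of \cite{JN}. If $\rho_K(\widetilde x,\epsilon_K)\leq M/(\varkappa\sqrt K)$, then $\widehat x$ is the result of the multistage run of (\ref{rec}) on the remaining observations. Otherwise $\widehat x$ is the SA estimate computed afresh from the remaining observations.

\paragraph{Convergence analysis.} Our main result is proved in Appendix \ref{appA}.
\begin{proposition}\label{main}
Under Assumptions \textbf{A.1-4}, for every $K\geq1$ and every $x\in\cX$,
\begin{equation}\label{bound}
\bE_{\omega^K\sim P_x^K}\|\widehat x-x\|^2\leq C\min\left\{\rho_K^2\Big(x,\frac v{\varkappa\sqrt K}\Big),\ \frac{M^2}{\varkappa^2K}\right\}.
\end{equation}
\end{proposition}
Since $\rho_K\leq\rho_\infty$, this implies (\ref{new}). We have not tried to optimize $C$, and we claim no improvement of the numerical factor in (\ref{old}).

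\subsubsection{Smoothed Stochastic Approximation estimate}\label{secfast}
The dictionary in (\ref{rec}) can be exponentially large. Under \textbf{A.5} it can be replaced with random perturbations. Put
$$
\bar\epsilon_N=\frac{\bar v}{\varkappa\sqrt N},\qquad\tau=\frac{17}{\varkappa N},\qquad s=17\bar\epsilon_N.
$$
A stage now starts at $\theta_0=z_0$ and iterates
\begin{equation}\label{rec2}
z_t=\frac1N\sum_{i=1}^N\Proj[\theta_{t-1}+s\zeta_{ti}],\qquad\theta_t=\theta_{t-1}-\tau G_{\omega_t}(z_t),
\end{equation}
where the $\zeta_{ti}\sim\cN(0,I_n)$ are generated independently. Centers are not rounded.
\begin{proposition}\label{fast}
Under Assumptions \textbf{A.1}, \textbf{A.2} and \textbf{A.5}, the multistage run of {\rm(\ref{rec2})} on $K$ observations uses at most $K$ evaluations of $f$ and $K^2$ projections onto $\cX$. Its result $\widehat x$ satisfies
$$
\bE\|\widehat x-x\|^2\leq C\rho_\infty^2(x,\bar\epsilon_K)\quad\forall x\in\cX.
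$$
\end{proposition}
The proof is in Appendix \ref{appB}.

\subsection{Illustration}
Let $T_x$ be the intersection of the unit ball with the closed cone generated by $\cX-x$. Since $w(\cX_x(r))\leq\min\{w(\cX),rw(T_x)\}$, we have
$$
\rho_\infty^2(x,\epsilon)\leq\min\{\epsilon w(\cX),\ \epsilon^2w^2(T_x)\}.
$$
Take the four models simulated in \cite{JN}: $\eta\sim\cN(0,I_n)$, with the logistic, linear, hinge or ramp link. On any convex compact subset of the unit ball, $\varkappa$, $v$ and $\bar v$ can be taken to be absolute constants, while $M^2$ is of order $n$. Thus (\ref{old}) gives $O(n/K)$. Both our estimates have the following risks.
\begin{itemize}
\item If $\cX$ is the unit $\ell_1$ ball, the risk is at most $C\sqrt{\ln(2n)/K}$ everywhere. At boundary points with $k$ nonzero entries it is at most $Ck\ln(\e n/k)/K$, by the bound on $w(T_x)$ in \cite{CRPW}.
\item If $\cX=\{z:z_1\leq\dots\leq z_n,\ \|z\|\leq1\}$, the risk is at most $Ck\ln(\e n/k)/K$ at signals with $k$ constant pieces, by the bound on $w(T_x)$ in \cite{Be}.
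\end{itemize}
Neither estimate uses $k$.

\section{``Direct observation'' case: lower bound}
To show that (\ref{bound}) is sharp, it suffices to look at models with identity regressor and Gaussian noise:
\begin{equation}\label{direct}
m=n,\qquad\eta=I_n,\qquad y\sim\cN(f(x),\tfrac14v^2I_n).
\end{equation}
Here everything but $x$ is known. Recall that \textbf{A.1-4} force $\varkappa D\leq2v$; we assume this inequality with a smaller constant.
\begin{proposition}\label{lower}
Let $\cX\subset\bR^n$ be a convex compact set with $0<\varkappa D\leq v/4$, and let $\bar x\in\cX$, $K\geq1$. Put
$$
r=\min\{\rho_K(\bar x,\epsilon_K),D/2\},\qquad\ell=\left\{\begin{array}{ll}1,&K\geq n,\\ \ln(3K),&K<n.\end{array}\right.
$$
There is a link $f$ such that the model {\rm(\ref{direct})} satisfies \textbf{A.1-4} with parameters $\varkappa$, $v$, $M=v\sqrt n$, and every estimate $\widehat x$ obeys
$$
\sup_{x\in\cX_{\bar x}(r)}\bE_{\omega^K\sim P_x^K}\|\widehat x-x\|^2\geq\frac{r^2}{C\ell^2}.
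$$
\end{proposition}
On the same neighborhood $\cX_{\bar x}(r)$, the estimate of Proposition \ref{main} has risk at most $Cr^2$ in every model satisfying \textbf{A.1-4}, because it takes values in $\cX$ and $\rho_K(\cdot,\epsilon_K)$ is 1-Lipschitz. In view of Lemma \ref{rad}.$d$, {\sl for $K\geq n$ and $\varkappa D\leq v/4$ the largest minimax risk among the models with given $\cX,\varkappa,v$ equals, within absolute constant factors,}
$$
\min\Big\{D^2,\ \max_{x\in\cX}\rho_\infty^2\Big(x,\frac v{\varkappa\sqrt K}\Big)\Big\}.
$$
The models in Proposition \ref{lower} satisfy \textbf{A.5} with $\bar v=Cv$, so Proposition \ref{fast} is sharp for $K\geq n$ as well.

The proof uses the following notion. A finite subset $S$ of a Euclidean space $E$ {\sl has margin} $\Delta$ if there are probability distributions $\pi_0,\pi_1$ on $E$, and functions $h_0,h_1$, each a maximum of finitely many affine functions with slopes in $S$, such that
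\begin{itemize}
\item the total variation distance between $\pi_0*\cN(0,I)$ and $\pi_1*\cN(0,I)$ is at most $0.1$;
\item for $\iota=0,1$, the set $\Theta_\iota=\{\theta\in E:\|\theta\|\leq\sqrt K/2,\ h_\iota(\theta)\geq h_{1-\iota}(\theta)+\Delta\}$ has $\pi_\iota(\Theta_\iota)\geq0.9$.
\end{itemize}
\begin{lemma}\label{margin}
There is an absolute constant $C_*\geq1$ with the following property. Let $0\in S\subset E$, $|S|\leq4^K$, and $\|u\|\leq r$ for $u\in S$, where $r>0$. Let either $\ell=1$ and $\dim E\leq K$, or $\ell=\ln(3K)$. If $w(S)\geq C_*\ell r$, then $S$ has margin $w(S)/(C_*\ell)$.
\end{lemma}
The lemma is proved in Appendix \ref{appC}.

\medskip\noindent\textbf{Proof of Proposition \ref{lower}.} Assume w.l.o.g.\ that $\bar x=0$. We may also assume that $\cX$ has nonempty interior. Otherwise we work in the linear span of $\cX$ and compose the link with the orthoprojector onto this span; widths do not change, and the remaining components of the labels are independent noise.

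Put $T=\cX_0(r)$ and $w=w_K(T)$. Then $r^2\leq\epsilon_Kw$, and $T$ contains a vector $e$ with $\|e\|=r$. The sample mean of the labels is a sufficient statistic. Its distribution is $\cN(f(x),\sigma^2I)$ with $\sigma=v/(2\sqrt K)=\varkappa\epsilon_K/2$.

\medskip\noindent\textbf{1$^o$.} Suppose $w\leq2C_*\ell r$. Then $x_1=e/(2C_*\ell)\in T$ has $\|x_1\|\leq\epsilon_K$. The link $f(z)=\varkappa z$ meets the assumptions, and the Kullback--Leibler divergence between $P_0^K$ and $P_{x_1}^K$ is at most 2. The two-point bound \cite[Chapter 2]{Ts} gives risk at least $\|x_1\|^2/C$, as required. From now on $w>2C_*\ell r$.

\medskip\noindent\textbf{2$^o$. The link.} Let $S$ be a set attaining $w_K(T)$, with the origin added. Its projection onto $E=e^\perp$ has width at least $w-r\geq w/2$. By Lemma \ref{margin}, this projection has margin $\Delta=w/(2C_*\ell)$. Replace the slopes of $h_0,h_1$ with preimages in $S$; this extends the functions from $E$ to $\bR^n$. Put
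$$
H_0(\xi)=\sigma h_0(\xi/\sigma),\qquad H_1(\xi)=\sigma h_1(\xi/\sigma)+5e^T\xi,\qquad\lambda=\frac1{200C_*\ell}.
$$
Choose $u^\circ\in\mathrm{int}\,T$ and $\delta>0$ such that $u^\circ+\delta\xi\in T$ whenever $\|\xi\|\leq v/2$. Define
$$
\phi(\xi)=\lambda\Big[\max\{H_0(\xi),H_1(\xi)\}+\xi^Tu^\circ+\tfrac\delta2\|\xi\|^2\Big],\qquad
\varphi(z)=\max_{\|\xi\|\leq v/2}[\xi^Tz-\phi(\xi)],
$$
and $f(z)=\varkappa z+\nabla\varphi(z)$. Since $\phi$ is strongly convex, the convex function $\varphi$ is continuously differentiable, and $\nabla\varphi(z)$ is the maximizer in its definition. Thus $f$ is continuous and strongly monotone with modulus $\varkappa$, and $\|f\|\leq3v/4$ on $\cX$. Assumptions \textbf{A.1-4} follow. Since $T\ni0$ is convex, we also have
\begin{equation}\label{sub}
\partial\phi(\xi)\subset7\lambda T\subset T\quad\hbox{whenever }\|\xi\|\leq v/2.
\end{equation}

\medskip\noindent\textbf{3$^o$. The signals.} Let $\theta\in\Theta_\iota$ and $\mu=\sigma\theta$, so that $\|\mu\|\leq v/4$ and $e^T\mu=0$. Let $\xi$ minimize $\frac12\|\xi-\mu\|^2+\varkappa\phi(\xi)$ over $\bR^n$, and put $x=(\mu-\xi)/\varkappa\in\partial\phi(\xi)$. For $x'\in\partial\phi(\mu)$, monotonicity of $\partial\phi$ gives $(x'-x)^Tx\geq0$. Hence $\|x\|\leq\|x'\|\leq7\lambda r$, and $\|\xi\|\leq v/4+\varkappa r\leq v/2$. It follows that $x\in T$ by (\ref{sub}) and that $\nabla\varphi(x)=\xi$, that is, $f(x)=\mu$.

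The function $H_1-H_0$ is $7r$-Lipschitz, and $\|\xi-\mu\|\leq7\lambda\varkappa r$. Therefore
$$
H_\iota(\xi)-H_{1-\iota}(\xi)\geq\sigma\Delta-49\lambda\varkappa r^2\geq\varkappa r^2\Big(\frac1{4C_*\ell}-49\lambda\Big)>0.
$$
Only $H_\iota$ is active at $\xi$, so $x\in\lambda(5\iota e+2T)$. Thus $\|x\|\leq2\lambda r$ when $\iota=0$, and $\|x\|\geq3\lambda r$ when $\iota=1$.

\medskip\noindent\textbf{4$^o$.} Let $\widehat x$ have risk at most $R$ on $T$. Under hypothesis $\iota$, draw $\theta\sim\pi_\iota$ and then $K$ labels from $\cN(\sigma\theta,\frac14v^2I)$. The two resulting distributions are within $0.1$ in total variation, so the error probabilities of any test add up to at least $0.9$. By 3$^o$ and Chebyshev's inequality, for the test which chooses $\iota=1$ when $\|\widehat x\|\geq2.5\lambda r$ this sum is at most $0.2+8R/(\lambda r)^2$. Hence $R\geq\lambda^2r^2/12$.\qed

\medskip\noindent\textbf{Example.} Let $\cX=[-1,1]\times\{z\in\bR^{n-1}:\|z\|\leq n^{-1/2}\}$, $K=n\geq2$, $\varkappa=1$ and $v=12$. We have $w(\cX)\leq2$, and $w(\cX_0(r))\geq1/C$ for $r\geq n^{-1/2}$. The largest minimax risk over monotone models is therefore of order $K^{-1/2}$. For the models (\ref{direct}), the bound (\ref{old}) does not tend to zero here. For the link $f(z)=z$, estimating the first coordinate and setting the others to zero has risk $O(1/K)$. So (\ref{old}) can be improved by a power of $K$, and yet a known monotone link can be harder than the identity by a power of $K$.

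\medskip
Proposition \ref{lower} is a worst-case statement over links and uses vector labels. We do not determine the exact risk for the subclass $m=1$, nor whether the factor $\ell^2$ can be removed when $K<n$.

\begin{thebibliography}{99}\small
\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In {\em COLT}, 2014.
\bibitem{ANW} A.~Agarwal, S.~Negahban, and M.~Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. In {\em NIPS}, 2012.
\bibitem{BM} D.~Bartl and S.~Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116.
\bibitem{Be} P.~Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. {\em Ann. Statist.}, 46(2), 2018.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.
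\bibitem{BDHN} S.~Bubeck, N.~Devanur, Z.~Huang, and R.~Niazadeh. Online auctions and multi-scale online learning. In {\em ACM EC}, 2017.
\bibitem{Ca} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 48(4), 2012.
\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~Parrilo, and A.~Willsky. The convex geometry of linear inverse problems. {\em Found. Comput. Math.}, 12(6), 2012.
\bibitem{Ch} S.~Chatterjee. A new perspective on least squares under convex constraint. {\em Ann. Statist.}, 42(6), 2014.
\bibitem{DSST} J.~Duchi, S.~Shalev-Shwartz, Y.~Singer, and A.~Tewari. Composite objective mirror descent. In {\em COLT}, 2010.
\bibitem{GMW} L.~Goldstein, S.~Minsker, and X.~Wei. Structured signal recovery from non-linear and heavy-tailed measurements. arXiv:1609.01025.
\bibitem{JP} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.
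\bibitem{JKT} A.~Juditsky, A.~Kulunchakov, and H.~Tsyntseus. Sparse recovery by reduced variance stochastic approximation. {\em Inf. Inference}, 12(2), 2023.
\bibitem{JN} A.~Juditsky and A.~Nemirovski. Signal recovery by Stochastic Optimization. arXiv:1903.07349.
\bibitem{JNe} A.~Juditsky and Yu.~Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. {\em Stochastic Systems}, 4(1), 2014.
\bibitem{LVFP} M.~Lou, K.~A.~Verchand, S.~Fridovich-Keil, and A.~Pananjady. Accurate, provable and fast polychromatic tomographic reconstruction: a variational inequality approach. arXiv:2503.19925.
\bibitem{Nel} E.~Nelson. The free Markoff field. {\em J. Funct. Anal.}, 12, 1973.
\bibitem{Ne} M.~Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. {\em IEEE Trans. Inform. Theory}, 69(2), 2023.
\bibitem{PV} Y.~Plan and R.~Vershynin. The generalized Lasso with non-linear observations. arXiv:1502.04071.
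\bibitem{Ta} M.~Talagrand. {\em Upper and Lower Bounds for Stochastic Processes}, 2nd edition. Springer, 2021.
\bibitem{Ts} A.~Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vH} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.
\bibitem{Wy} A.~Wyner. The common information of two dependent random variables. {\em IEEE Trans. Inform. Theory}, 21(2), 1975.
\bibitem{YY} H.~Yang and M.~Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.
\bibitem{ZLX} L.~Zhu, J.~Lee, and Y.~Xie. Beyond maximum likelihood: variational inequality estimation for generalized linear models. arXiv:2511.03087.
\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{main}}\label{appA}
\textbf{1$^o$. One stage.} Fix $z_0$ and $N\leq K$. Put $d=\|x-z_0\|$ and $\beta=\max\{1,d/r\}$, so that $(x-z_0)/\beta\in T$. Scaling the vector given by Proposition \ref{dict}, we get $q\geq0$ with
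$$
\|q\|_1\leq4L\beta w,\qquad\|z_0+Aq-x\|\leq\|q\|_1/\sqrt K.
$$
In particular, $q\in\cP$.

The minimizer $p^t$ in (\ref{rec}) exists and is unique, by coercivity and strict convexity. The set $\cP$ contains a strictly positive vector: take any positive vector and increase its entry $p_0$ enough. Hence $p^t>0$, since otherwise the derivative of the objective towards this vector would be $-\infty$. The optimality condition and the three-point identity for the Bregman distance $V$ give
\begin{equation}\label{three}
V(q,p^t)+\tfrac2N\|p^t\|_1\leq V(q,\widetilde p^{\,t-1})+\tfrac2N\|q\|_1.
\end{equation}
The function $\chi(s)=1-s+s^2/2$ is positive, and $\chi(s)\chi(-s)=1+s^4/4\geq1$. Thus $-\ln\chi(s)\leq\ln\chi(-s)\leq s+s^2/2$ for all real $s$, and
\begin{eqnarray*}
V(q,\widetilde p^{\,t})-V(q,p^t)&=&\sum_jb_j^{-1}\big[-q_j\ln\chi(s_{tj})+p^t_j(\chi(s_{tj})-1)\big]\\
&\leq&\tau G_{\omega_t}(z_t)^TA(q-p^t)+\sum_j(q_j+p^t_j)\frac{s_{tj}^2}{2b_j}.
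\end{eqnarray*}
Let $\bE_t$ be the expectation given $\omega_1,\dots,\omega_{t-1}$. By (\ref{basic}) and (\ref{weights}), $\bE_ts_{tj}^2/(2b_j)\leq4\tau^2v^2=1/N$. Next, $A(q-p^t)$ is within distance $(\|q\|_1+\|p^t\|_1)/\sqrt K$ of $x-z_t$, and $\tau\|G(z_t)\|/\sqrt K\leq1/N$. Consequently,
$$
\bE_tV(q,\widetilde p^{\,t})\leq V(q,p^t)-\tau\varkappa\|z_t-x\|^2+\tfrac2N(\|q\|_1+\|p^t\|_1).
$$
Combining with (\ref{three}), we obtain
$$
\bE_tV(q,\widetilde p^{\,t})\leq V(q,\widetilde p^{\,t-1})-\tau\varkappa\|z_t-x\|^2+\tfrac4N\|q\|_1.
$$
By induction, all $V(q,\widetilde p^{\,t})$ are integrable. Besides this,
$$
V(q,\widetilde p^{\,0})=\sum_jb_j^{-1}\big[q_j\ln(q_j/w)+(b_j-1)q_j+w\e^{-b_j}\big]\leq\|q\|_1[\ln(4L\beta)+1]+w.
$$
Sum over $t$, and use $\tau\varkappa N=1/(2\epsilon_N)$, $\epsilon_Nw=r^2$ and the convexity of $\|\cdot\|^2$. With an absolute constant $C_0$,
\begin{equation}\label{raw}
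\bE\|\bar z-x\|^2\leq2\epsilon_N\big[V(q,\widetilde p^{\,0})+4\|q\|_1\big]\leq C_0r^2\beta^{3/2}=C_0\max\{r^2,r^{1/2}d^{3/2}\}.
\end{equation}

\medskip\noindent\textbf{2$^o$. Localization.} Let $\rho=\rho_K(x,\epsilon_N)$. By Lemma \ref{rad}.$c$, $r^2\leq\rho^2+2\rho d$. Fix an absolute constant $\Lambda\geq3$ with $C_0(3/\Lambda)^{1/4}\leq1/16$. If $d>\Lambda\rho$, then $r^2\leq3d^2/\Lambda$, and the right hand side of (\ref{raw}) is at most $d^2/16$. Otherwise both $r$ and $d$ are at most $(1+\Lambda)\rho$. In all cases,
\begin{equation}\label{stage}
\bE\|\bar z-x\|^2\leq\tfrac1{16}\|z_0-x\|^2+C\rho_K^2(x,\epsilon_N).
\end{equation}

\medskip\noindent\textbf{3$^o$. Multistage run.} From now on $\rho=\rho_K(x,\epsilon_K)$. Consider a run on $K'\in[K/2,K]$ observations, and let $\delta_i$ be the mean squared error after $i$ stages. By Lemma \ref{rad}.$a$--$b$, $\rho_K^2(x,\epsilon_N)\leq K\rho^2/N$, and rounding moves a center by at most $3\rho$. So (\ref{stage}) gives
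$$
\delta_i\leq\tfrac18\delta_{i-1}+C2^{-i}K\rho^2.
$$
Since $D\leq2v/\varkappa=2\sqrt K\epsilon_K$, we have $D\leq2\sqrt K\min\{\epsilon_K,D\}\leq6\sqrt K\rho$. Hence $\delta_0\leq36K\rho^2$, and by induction $2^i\delta_i\leq CK\rho^2$ for all $i$. As $2^I>K/4$, the run has risk $\delta_I\leq C\rho^2$.

\medskip\noindent\textbf{4$^o$. Selection.} Let $R=M/(\varkappa\sqrt K)$. By (\ref{old}), each of the two SA estimates has risk at most $8R^2$. Let $p$ be the probability that $\rho_K(\widetilde x,\epsilon_K)\leq R$. The two halves of the sample are independent, so
$$
\bE\|\widehat x-x\|^2\leq Cp\rho^2+8(1-p)R^2.
$$
This proves (\ref{bound}) when $R/2\leq\rho\leq2R$.

If $\rho<R/2$, then by Lemma \ref{rad}.$c$ the event $\rho_K(\widetilde x,\epsilon_K)>R$ implies $\|\widetilde x-x\|\geq3R^2/(8\rho)$. Chebyshev's inequality gives $1-p\leq57\rho^2/R^2$, and the risk is at most $C\rho^2$.

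If $\rho>2R$, then $\rho_K(\widetilde x,\epsilon_K)\leq R$ implies $\|\widetilde x-x\|\geq\rho/2$. Hence $p\leq32R^2/\rho^2$, and the risk is at most $CR^2$.\qed

\section{Proof of Proposition \ref{fast}}\label{appB}
The operation count is clear from (\ref{rec2}). In this appendix $\rho=\rho_\infty$.

\medskip\noindent\textbf{1$^o$. The noise.} Fix $z\in\cX$ and let $g=G_\omega(z)$, $\omega\sim P_x$. Put $\alpha'(\eta)=(\bE_{P_z}\{\alpha_z^2|\eta\})^{1/2}$. By the Cauchy and Jensen inequalities, $\bE\alpha'^3\leq\bar v^3$ and
$$
\exp\{(h^T\eta f(\eta^Tz))^2/\alpha'^2\}\leq\bE_{P_z}\big\{\exp\{(h^T\eta y)^2/\alpha_z^2\}\,\big|\,\eta\big\}.
$$
By convexity, $\alpha=\alpha_x+\alpha'$ satisfies $\bE\alpha^3\leq8\bar v^3$ and $\bE\exp\{(h^Tg)^2/\alpha^2\}\leq2$ for all unit $h$.

Let $k$ be the least nonnegative integer with $\alpha\leq2^{k+1}\bar v$. The probability $p_k$ of the value $k$ is at most $8^{1-k}$. For $p_k>0$ put $\beta_k^2=4^{k+1}\bar v^2\log_2(2/p_k)$. Since $p\log_2(2/p)\leq Cp^{3/4}$ on $(0,1]$ and $4<8^{3/4}$,
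\begin{equation}\label{scale}
\sum\nolimits_kp_k\beta_k^2\leq C\bar v^2.
\end{equation}
Given $k$, the expectation of $\exp\{(h^Tg)^2/(4^{k+1}\bar v^2)\}$ is at most $2/p_k$. Jensen's inequality then gives $\bE\{\exp\{(h^Tg)^2/\beta_k^2\}|k\}\leq2$. Hence $m_k=\bE\{g|k\}$ has $\|m_k\|^2\leq\beta_k^2\ln2$, and by convexity
$$
\bE\big\{\exp\{(h^T(g-m_k))^2/(4\beta_k^2)\}\,\big|\,k\big\}\leq2.
$$
So, given $k$, the vector $(g-m_k)/(\sqrt2\beta_k)$ satisfies the premise of \textbf{VI}. Also $\|G(z)\|\leq C\bar v$ by (\ref{scale}), whence $\varkappa D\leq C\bar v$.

\medskip\noindent\textbf{2$^o$. Perturbed projections.} For $\theta\in\bR^n$ and $\sigma>0$, put $z^\circ=\Proj[\theta]$ and $u=\Proj[\theta+\sigma\zeta]-z^\circ$. We claim that
\begin{equation}\label{pert}
\bE\|u\|^2\leq\sigma\bE\zeta^Tu\leq9\rho^2(z^\circ,\sigma).
\end{equation}
Projection is firmly nonexpansive, so $\|u\|^2\leq\sigma\zeta^Tu$. Let $r=\rho(z^\circ,\sigma)$, $T=\cX_{z^\circ}(r)-z^\circ$ and $Z=h_T(\zeta)\geq0$. By convexity, $\zeta^Tu\leq Z\max\{1,\|u\|/r\}$. If $\|u\|>r$, the two inequalities give $\|u\|\leq\sigma Z/r$. In all cases, therefore, $\sigma\zeta^Tu\leq\sigma Z+\sigma^2Z^2/r^2$. Now $\sigma\bE Z=r^2$. By \textbf{I} and $\bE Z\geq\max_{u'\in T}\|u'\|/\sqrt{2\pi}$, we have $\bE Z^2\leq(1+2\pi)(\bE Z)^2$. This proves (\ref{pert}).

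\medskip\noindent\textbf{3$^o$. The potential.} Let
$$
H(\theta)=\max_{z\in\cX}\big[(\theta-x)^T(z-x)-\tfrac12\|z-x\|^2\big],\qquad H_\sigma(\theta)=\bE H(\theta+\sigma\zeta).
$$
The maximizer is $\Proj[\theta]$. Thus $\nabla H(\theta)=\Proj[\theta]-x$, and $H$, $H_\sigma$ are nonnegative convex functions with 1-Lipschitz gradients.

Condition on $\theta=\theta_{t-1}$, and put $\Pi=\bE\Proj[\theta+s\zeta]$, $r=\rho(\Proj[\theta],s)$ and $r_x=\rho(x,s)$. For $\sigma\geq s$, (\ref{pert}) and Lemma \ref{rad}.$a$ give $\frac{d}{d\sigma}H_\sigma(\theta)=\bE\zeta^Tu\leq9\sigma r^2/s^2$. Hence
\begin{equation}\label{heat}
H_\sigma(\theta)\leq H_s(\theta)+\tfrac92(\sigma^2-s^2)r^2/s^2,\qquad\sigma\geq s.
\end{equation}
Now condition also on $z_t$ and apply 1$^o$ with $z=z_t$. By convexity,
$$
H_s(\theta-\tau g)\leq\tfrac12H_s(\theta-2\tau m_k)+\tfrac12H_s(\theta-2\tau(g-m_k)).
$$
The first term is at most $\frac12H_s(\theta)-\tau m_k^T(\Pi-x)+\tau^2\beta_k^2$. By \textbf{VI}, the expectation of the second term given $k$ is at most $\frac12H_\sigma(\theta)$ with $\sigma^2=s^2+8L^2\tau^2\beta_k^2$. Using (\ref{scale}), (\ref{heat}) and $\tau^2\bar v^2=s^2/N$, we get
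$$
\bE\{H_s(\theta_t)|\theta,z_t\}\leq H_s(\theta)-\tau G(z_t)^T(\Pi-x)+C(s^2+r^2)/N.
$$
Here $G(z_t)^T(\Pi-x)\geq\varkappa\|z_t-x\|^2-C\bar v\|z_t-\Pi\|$, and $\bE\{\|z_t-\Pi\|^2|\theta\}\leq9r^2/N$ by (\ref{pert}). Thus, with an absolute constant $C_1$,
$$
\bE\{H_s(\theta_t)|\theta\}\leq H_s(\theta)-\tfrac{17}N\bE\{\|z_t-x\|^2|\theta\}+C_1(s^2+r^2)/N.
$$
By (\ref{pert}), $\|\Pi-\Proj[\theta]\|\leq3r$. Lemma \ref{rad}.$c$ then gives $r^2\leq r_x^2+2r_x(\|\Pi-x\|+3r)$, whence $r^2\leq38r_x^2+4r_x\|\Pi-x\|$. So $C_1r^2\leq\|\Pi-x\|^2+Cr_x^2\leq\bE\{\|z_t-x\|^2|\theta\}+Cr_x^2$. Substituting and summing over $t$, we obtain
$$
16\,\bE\|\bar z-x\|^2\leq H_s(z_0)+C(s^2+r_x^2).
$$

\medskip\noindent\textbf{4$^o$.} By convexity, the bound $H(\theta)\leq\frac12\|\theta-x\|^2$, and (\ref{pert}) at the point $x$,
$$
H_s(z_0)\leq\tfrac12H(2z_0-x)+\tfrac12H_{2s}(x)\leq\|z_0-x\|^2+\tfrac92\rho^2(x,2s).
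$$
Hence $\bE\|\bar z-x\|^2\leq\frac1{16}\|z_0-x\|^2+C[\bar\epsilon_N^2+\rho^2(x,\bar\epsilon_N)]$. The error never exceeds $D$, so Lemma \ref{rad}.$b$ allows us to drop the term $\bar\epsilon_N^2$. We have obtained (\ref{stage}) with $\rho_\infty,\bar\epsilon_N$ in place of $\rho_K,\epsilon_N$. Step 3$^o$ of Appendix \ref{appA}, with $\varkappa D\leq C\bar v$ in place of $\varkappa D\leq2v$, completes the proof.\qed

\section{Proof of Lemma \ref{margin}}\label{appC}
Write $w=w(S)$. Densities and $L_2$ norms are taken w.r.t.\ the standard Gaussian distribution on $E$. The constant $C_*$ is chosen large enough for the finitely many requirements below.

\paragraph{The case $\dim E\leq K$, $\ell=1$.} We look for a subset $S'\subset S$ of much smaller width, and for a distribution under which the maximizer of $\theta^Tu$ over $S$ always lies in $S'$, but which is nearly Gaussian after noise is added.

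\medskip\noindent\textbf{1$^o$. A random tree.} Take admissible partitions $\cU_l$ of $S$ of cost at most $Lw$. Fix an absolute integer $k\geq8$ with $2^{(3-k)/2}L^2\leq1/4$, and put $s=2^{-(k+1)/2}\leq1/20$. Choose $I\geq1$ such that $\cU_{k+I}$ consists of singletons.

Let $u(\theta)$ maximize $\theta^Tu$ over $S$, with ties broken in a fixed order. For $U\subset S$, let $p_U=\Prob\{u(\zeta)\in U\}$. When $p_U>0$, let $\nu_U$ be the distribution of $\zeta$ given $u(\zeta)\in U$.

Grow a tree of depth $I$ whose root has label $S$. A node of depth $i-1$ with label $U$ receives $2^{2^{i+2}}$ children. Their labels are drawn independently among the cells $U'\in\cU_{k+i}$ contained in $U$, with probabilities $p_{U'}/p_U$. A given node of depth $i$ thus has label $U'$ with probability $p_{U'}$. The number $n_i$ of nodes of depth $i\geq1$ satisfies $2^{2^{i+2}}\leq n_i\leq2^{2^{i+3}}$.

Let $S'$ be the union of the labels of the leaves, and let $\nu$ be the average of $\nu_U$ over the leaves. The expectation of the random measure $\nu$ is $\cN(0,I)$. Since the leaves are labeled by singletons,
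\begin{equation}\label{same}
h_{S'}=h_S\quad\hbox{$\nu$-almost surely.}
\end{equation}

\medskip\noindent\textbf{2$^o$. The width of $S'$.} Partition $S'$ trivially at levels $0,\dots,3$, and by the trace of $\cU_{k+i}$ at level $i+3$, $i\geq1$. This trace has at most $n_{\min\{i,I\}}$ nonempty cells, so the sequence is admissible. Its cost is at most $15r+2^{(3-k)/2}Lw$. By \textbf{IV}, for every realization of the tree,
\begin{equation}\label{thin}
w(S')\leq15Lr+w/4.
\end{equation}

\medskip\noindent\textbf{3$^o$. Adding noise.} Let $q_U$ be the density of $(s\theta+\zeta)/\sqrt{1+s^2}$, where $\theta\sim\nu_U$ is independent of $\zeta$. The density of $\nu_U$ is the indicator of a set of measure $p_U$, divided by $p_U$. Applying \textbf{V} with $\varrho=s/\sqrt{1+s^2}$, we get
$$
\|q_U\|_{L_2}\leq p_U^{-\varrho^2/(1+\varrho^2)}\leq p_U^{-s^2}.
$$
Let $\bar q_i$ be the average of $q_U$ over the nodes of depth $i$, so that $\bar q_0\equiv1$. Given the tree up to depth $i-1$, the densities at depth $i$ are independent, and the mean of each is the density at its parent. Thus $\bar q_i$ is a martingale in $L_2$, and
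$$
\bE\|\bar q_i-\bar q_{i-1}\|_{L_2}^2\leq\frac1{n_i}\sum_{U\in\cU_{k+i}}p_U^{1-2s^2}\leq\frac{|\cU_{k+i}|^{2s^2}}{n_i}\leq\frac{2^{2^i}}{2^{2^{i+2}}}=8^{-2^i}.
$$
Here we used the concavity of $p\mapsto p^{1-2s^2}$ and $2s^2=2^{-k}$. Martingale increments are orthogonal, so $\bE\|\bar q_I-1\|_{L_2}^2\leq1/60$.

\medskip\noindent\textbf{4$^o$. The priors.} By \textbf{I} and Chebyshev's inequality, the set
$$
\Xi_1=\{\theta:\|\theta\|\leq10\sqrt K,\ h_S(\theta)\geq w-10r\}
$$
has Gaussian measure at least $0.98$. By Markov's inequality, the events $\nu(\Xi_1)<0.9$ and $\|\bar q_I-1\|_{L_2}>0.2$ have probabilities at most $1/5$ and $25/60$. Fix a tree for which neither occurs. For this tree, the set
$$
\Xi_0=\{\theta:\|\theta\|\leq10\sqrt K,\ h_{S'}(\theta)\leq w(S')+10r\}
$$
also has Gaussian measure at least $0.98$. Since $w\geq C_*r$, relations (\ref{same}) and (\ref{thin}) give $h_{S'}\leq w/3$ on $\Xi_0$, and $h_{S'}\geq2w/3$ $\nu$-almost surely on $\Xi_1$.

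Let $\pi_0,\pi_1$ be the images of $\cN(0,I)$ and $\nu$ under $\theta\mapsto s\theta$. The total variation distance between their convolutions with $\cN(0,I)$ is $\frac12\|\bar q_I-1\|_{L_1}\leq0.1$. The functions $h_0\equiv sw/2$, whose slope is $0\in S$, and $h_1=h_{S'}$ show that $S$ has margin $sw/6\geq w/C_*$.

\paragraph{The case $\ell=\ln(3K)$.} For $j\geq1$ put $\delta_j=2^{-j}r$. Let $N_j$ be the largest size of a $\delta_j$-separated subset of $S$ lying in a ball of radius $2\delta_j$ centered at a point of $S$. By induction, $S$ has a $\delta_j$-net of at most $N_1\cdots N_j$ points. Apply \textbf{III}, using these nets for $j\leq J=\lceil\log_2(2K)\rceil$ and $S$ itself for $j>J$. This gives
$$
w\leq2L\sum_{j\leq J}\delta_j\sqrt{\ln N_j}+Lr.
$$
Hence for some $j$ the numbers $\delta=\delta_j$ and $N=N_j$ satisfy $\delta\sqrt{\ln N}\geq w/(C\ell)$, with $C$ independent of $C_*\geq2L$. As $\delta\leq r$, we can make $N$ exceed any absolute constant by the choice of $C_*$.

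Let $u_1,\dots,u_N$ be the corresponding points and $u_0$ the center of the ball. Put
$$
\tau=\frac{\sqrt{\ln N}}{8\delta},\qquad\theta_i=\tau(u_i-u_0),\qquad\hbox{so that }\|\theta_i\|^2\leq\tfrac1{16}\ln N\leq K/4.
$$
The density $q_i$ of $\cN(\theta_i,I)$ satisfies $\|q_i\|_{L_2}^2=\e^{\|\theta_i\|^2}\leq N^{1/16}$. With $N'=\lfloor N/2\rfloor$ and independent random signs,
$$
\bE\Big\|\frac1{N'}\sum_{i\leq N'}\pm(q_{2i}-q_{2i-1})\Big\|_{L_2}^2\leq\frac{2N^{1/16}}{N'}\leq0.04.
$$
So there are disjoint index sets $I_0,I_1$ such that the uniform distributions $\pi_\iota$ on $\{\theta_i:i\in I_\iota\}$ meet the total variation requirement. Put $h_\iota(\theta)=\max_{j\in I_\iota}[\theta^Tu_j-\frac\tau2\|u_j-u_0\|^2]$. Then
$$
h_\iota(\theta_i)=\theta_i^Tu_0+\tfrac\tau2\|u_i-u_0\|^2-\tfrac\tau2\min_{j\in I_\iota}\|u_i-u_j\|^2.
$$
For $i\in I_\iota$ this yields $h_\iota(\theta_i)-h_{1-\iota}(\theta_i)\geq\tau\delta^2/2=\delta\sqrt{\ln N}/16\geq w/(C_*\ell)$, as required.\qed
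\end{document}
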